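\documentclass[12pt]{article}
\usepackage[a4paper, left=2cm, right=2cm, bottom=3cm, top=3cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hGa}{\widehat{\Gamma}}
\newcommand{\tS}{\widetilde{S}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Approximate controllability of discrete-time linear systems on Lie groups with quantized controls and spectrum on the unit circle}
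\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete-time linear system on a connected Lie group with finite semisimple center, whose automorphism has only eigenvalues of modulus one. The set of control values contains $0$ and is otherwise arbitrary, for instance finite. We prove that if every point of some compact set containing the identity can be steered into the interior of that set, then the closure of the reachable set of the identity is a cocompact subgroup. This gives a necessary and sufficient condition for approximate controllability of these systems. If moreover the group is perfect and the system has a controllable linearization, the three values $0,\pm\varepsilon$ in each input suffice, for every small $\varepsilon>0$.
\end{abstract}

\section{Introduction}

This paper is concerned with the system
\begin{equation*}
\Sigma:\ x_{k+1}=f_{u_k}(x_k)=f_{u_k}(e)f_0(x_k),\qquad u_k\in F,
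\end{equation*}
on a connected Lie group $G$, where $f_0$ is an automorphism and $F$ is any set of control values containing $0$. The case we have in mind is a digital controller, for which $F$ is finite. When $F$ is a neighborhood of $0\in\R^m$, Cavalheiro, Cossich and Santana \cite{CCS} obtain controllability from three hypotheses: $G$ has finite semisimple center, $df_0$ is a product of exponentials of commuting derivations with imaginary spectrum, and the reachable set $\cR$ of the identity is open. The solvable case is treated in \cite{ACCS}, and the continuous-time theorem is due to Ayala and Da Silva \cite{AS}. These results start from an open reachable set, and the rank conditions of \cite{CSV} differentiate with respect to the control. If $F$ is finite, $\cR$ is countable, and the problem is to find its closure.

For linear systems on $\R^n$, Chitour and Piccoli \cite{CP} studied the density of $\cR$ and its connection with Pisot numbers. Bicchi, Marigo and Piccoli \cite{BMP} described when the reachable set is dense or a lattice for several classes of quantized systems, notably driftless systems in chained form. For groups of translations, where there is no drift and inverses are available, a density criterion was given by Breuillard and Gelander \cite{BG}. For $\Sigma$, the factors $f_0^j(f_u(e))$ of a reachable point come in a prescribed order, one for each $j$, and the drift may magnify errors without bound. So it is not even clear that $\overline{\cR}$ is a semigroup.

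Let $\Gamma$ be the closed subgroup generated by all the elements $f_0^j(f_u(e))$. Our main result is the following: \textit{Suppose that $G$ has finite semisimple center, that all eigenvalues of $df_0$ have modulus one, and that every point of some compact set containing $e$ can be steered into the interior of that set. Then $\overline{\cR}=\Gamma$, this subgroup is cocompact, and $\Sigma$ is approximately controllable if and only if $\Gamma=G$.} The third hypothesis is necessary for approximate controllability, and it is witnessed by finitely many control sequences. None of the three hypotheses can be omitted. We also prove a version for all connected Lie groups, in which the third hypothesis is replaced by a global one.

The proof considers minimal invariant sets in space-time, whose common stabilizer is a normal subgroup. We enlarge this stabilizer by following two nearby trajectories as they slowly separate, an idea borrowed from the work of Margulis and Ratner on unipotent flows \cite{Mar,Rat}. The nearby trajectories come from Thue--Morse words, as in the semigroup laws of Malcev and of Neumann and Taylor \cite{NT}, together with the contraction of commutators used by Zassenhaus and Auslander \cite[Chapter VIII]{Rag}. The argument gives no rate of approximation.

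Section 2 fixes the notation and introduces two semigroups attached to $\Sigma$. The main theorems are stated and proved in Section 3. Section 4 reduces the criterion, for fine or small quantizers, to a test on the characters of $G$, and closes with examples.

\section{Preliminaries}

\subsection{General properties}

Let $G$ be a connected Lie group with Lie algebra $\fg$. As in \cite{AS}, $G$ has \emph{finite semisimple center} if all its connected semisimple Lie subgroups have finite center. Following \cite{Col}, a linear system is a family of maps $f_u(g)=f_u(e)f_0(g)$, $u\in F$, where $0\in F$ and $f_0$ is an automorphism. We put no topology on $F$, and we write $A=(df_0)_e$.

Let $\cR_k(x)$ be the set of states reached from $x$ in exactly $k$ steps, and let $\cR(x)=\bigcup_{k\geq1}\cR_k(x)$. We omit $x$ when $x=e$. Then
\begin{equation*}
\cR_k(x)=\cR_kf_0^k(x),\qquad \cR_{k+l}=\cR_kf_0^k(\cR_l),\qquad \cR_k\subset\cR_{k+1}.
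\end{equation*}
If $\Gamma$ is the closed subgroup generated by $\{f_0^j(f_u(e)):j\in\Z,\ u\in F\}$, it follows that
\begin{equation}\label{coset}
\cR_k(x)\subset\Gamma f_0^k(x).
\end{equation}

\begin{definition}
The system is \emph{approximately controllable} if $\cR(x)$ is dense for every $x\in G$. It is \emph{coarsely controllable} if there is a compact set $K$ such that $\cR(x)$ meets $Ky$ for all $x,y\in G$. A \emph{trap} is a compact set $C_0\ni e$ such that $\cR(x)$ meets $\inte C_0$ for every $x\in C_0$.
\end{definition}

Approximate controllability implies coarse controllability. The latter implies that any compact neighborhood of $K\cup\{e\}$ is a trap.

Grouping the steps in blocks of length $p$ gives the \emph{$p$-step system}. It is linear, with automorphism $f_0^p$ and control set $F^p$, and it has the same $\cR$ and the same $\Gamma$.

\subsection{Two semigroups}

Let $\hG=G\rtimes\langle t\rangle$, where $\langle t\rangle\cong\Z$ and $tgt^{-1}=f_0(g)$. The \emph{degree} of $gt^k$ is $k$. The set
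\begin{equation*}
S=\bigcup_{k\geq1}\cR_kt^k
\end{equation*}
is a semigroup, and $y\in\cR_k(x)$ if and only if $yt^kx^{-1}\in S$. The closed subgroup generated by $S$ is $\hGa=\Gamma\langle t\rangle$. Although $S$ may be countable, a trap allows it to follow an open semigroup with bounded error.

\begin{lemma}\label{lemW}
If $\Sigma$ has a trap, there is a compact set $C\subset G$ containing $e$ such that
\begin{equation*}
W=\{w\in\hG:\ Sc\cap(\inte C)w\neq\emptyset\ \hbox{ for every }c\in C\}
\end{equation*}
is an open semigroup containing $t^k$ for all large $k$.
\end{lemma}

\noindent\textit{Proof:} A trap $C_0$ is a finite union of compact sets, each of which is sent into $\inte C_0$ by a single control sequence. Let $C_1\supset C_0$ be the compact set of all states visited along the way. Every point of $C_0$ starts an infinite trajectory in $C_1$. The points that can be steered into $\inte C_0$ form an open set containing $C_1$. Let $C$ be a compact neighborhood of $C_1$ inside this open set. From $C$ one can reach $C_0$ in bounded time and then remain in $C_1\subset\inte C$. Hence $t^k\in W$ for all large $k$.

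If $sc=c'w$ and $s'c'=c''w'$, then $s'sc=c''w'w$, so $W$ is a semigroup. For fixed $s$, the condition $scw^{-1}\in\inte C$ is open in $(c,w)$. As $C$ is compact, $W$ is open. \QEDA

Taking $c=e$ we see that
\begin{equation}\label{shadow}
S\cap Cw\neq\emptyset\quad\hbox{for every }w\in W.
\end{equation}
In particular the elements of $W$ have positive degree. The next lemma is the form of San Martin's result \cite[Lemma 4.1]{SM} on which \cite{AS} and \cite{CCS} rely.

\begin{lemma}\label{lemSM}
Let $L$ be a connected semisimple Lie group with finite center. If an open semigroup $P\subset L$ contains $\exp Z$, where $\ad Z$ has imaginary spectrum, then $P=L$.
\end{lemma}

\noindent\textit{Proof:} Let $Z=Z_s+Z_n$ be the Jordan decomposition. If $Z_n\neq0$, the Jacobson--Morozov theorem in the centralizer of $Z_s$ gives an $\mathfrak{sl}_2$-triple with nilpotent elements $Z_n$ and $Z_n^-$. For $\varepsilon>0$ the element $Z-\varepsilon Z_n^-$ is semisimple with imaginary spectrum. So in all cases $P$ contains an element $x$ that generates a relatively compact group. Some negative power of $x$ is close enough to $x$ to lie in $P$. Then $e\in P$, and $P=L$ by connectedness. \QEDA

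\section{Conditions for controllability}

Throughout this section, all eigenvalues of $A$ have modulus one. Our goal is to prove the two theorems below. The first says that, for large times, (\ref{coset}) is the only constraint on the closure of the reachable sets.

\begin{theorem}\label{main}
Let $G$ have finite semisimple center, and let all eigenvalues of $A$ have modulus one. If $\Sigma$ has a trap, then:
\begin{itemize}
\item[1-] $\overline{\cR}=\Gamma$, and $G/\Gamma$ is compact.
\item[2-] Given a compact set $K\subset G$ and an open neighborhood $V$ of $e$, there is $k_0$ such that $\cR_k(x)$ meets $Vy$ whenever $k\geq k_0$, $x,y\in K$ and $y\in\Gamma f_0^k(x)$.
\end{itemize}
Consequently, $\Sigma$ is approximately controllable if and only if it has a trap and $\Gamma=G$.
\end{theorem}

\begin{theorem}\label{general}
Let $G$ be any connected Lie group, and let all eigenvalues of $A$ have modulus one. If $\Sigma$ is coarsely controllable, then $\overline{\cR}=\Gamma$. The system is approximately controllable if and only if it is coarsely controllable and $\Gamma=G$.
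\end{theorem}

Assume from now on that $\Sigma$ has a trap, and fix $C$ and $W$ as in Lemma \ref{lemW}. Passing to the $p$-step system replaces $S$ and $W$ by their intersections with $G\langle t^p\rangle$. The Zariski closure of $\langle A\rangle$ in $\mathrm{Aut}(\fg)$ is abelian and has finitely many components, so some power of $A$ is an exponential. We may therefore suppose that
\begin{equation*}
t\in W\quad\hbox{and}\quad A=e^{\mathcal{D}}
\end{equation*}
for a derivation $\mathcal{D}$, which has imaginary spectrum. We return to the original system at the end of the section.

\subsection{The open semigroup}

The following proposition is essentially the theorem of \cite{CCS} for an open set of inputs. It is the only step that uses the hypothesis on the center.

\begin{proposition}\label{propt}
If $G$ has finite semisimple center and $K\subset\hG$ is compact, then $Kt^kK\subset W$ for all large $k$.
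\end{proposition}

\noindent\textit{Proof:} Let $T$ be the set of $g\in G$ such that $gt^k\in W$ for some $k$. It is enough to show that $T=G$. Indeed, the open sets $Wt^{-k}$ then increase to $\hG$, and so do the sets $t^{-k}W$, by the same argument for $W^{-1}$ and $t^{-1}$. Note that if $gt^k\in WT$ for some $k$, then $g\in T$.

Choose $A$-invariant subalgebras $0=\mathfrak{r}_0\subset\dots\subset\mathfrak{r}_l$, ending with the radical, such that $[\mathfrak{r}_i,\mathfrak{r}_i]\subset\mathfrak{r}_{i-1}$ and $A$ is irreducible on each quotient. The powers of $A^{\pm1}$ are bounded on these quotients. Let $R_i$ be the corresponding connected subgroups, and suppose that $R_{i-1}\subset T$. Any $g\in R_i$ lies in $\exp(X)R_{i-1}$ for some $X\in\mathfrak{r}_i$. For $0\leq j<k$ choose $X_j\in\mathfrak{r}_i$ of norm $O(1/k)$ with $A^jX_j\equiv X/k$ modulo $\mathfrak{r}_{i-1}$. For large $k$,
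\begin{equation*}
w=\exp(X_0)t\cdots\exp(X_{k-1})t\in W\quad\hbox{and}\quad gt^k\in wR_{i-1}.
\end{equation*}
Thus $g\in T$. By induction, the radical $R$ of $G$ lies in $T$.

The semisimple group $L=G/R$ has finite center, and $f_0$ acts on it as conjugation by an element $h=\exp Z$, where $\ad Z$ has imaginary spectrum. The map $gt^k\mapsto(\bar gh^k,k)$ identifies $\hG/R$ with $L\times\Z$. The image $W'$ of $W$ is an open semigroup containing $(h,1)$, and it projects onto $L$ by Lemma \ref{lemSM}. Given $g\in G$, choose $j$ with $(\bar g,j)\in W'$. For large $k$ we also have $(h^{k+j},k)=(\exp((1+j/k)Z),1)^k\in W'$. The product of these two elements is the image of $gt^{k+j}$. So $gt^{k+j}\in WR$, and $g\in T$. \QEDA

We next find in $W$ an element with better behavior than $t$. Let $\widetilde{G}$ be the universal cover of $G$. Let $E=\widetilde{G}\rtimes\R$ be the group with Lie algebra $\fe=\fg\rtimes\R$, where $\R$ acts by $\mathcal{D}$, and put $d=\dim\fe$. The subgroup $\widetilde{G}\rtimes\Z$ covers $\hG$. Fix an inner product on $\fe$ and a maximal chain of ideals
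\begin{equation*}
0=\fe_0\subset\dots\subset\fe_{l-1}=\fg\subset\fe_l=\fe.
\end{equation*}
The operators $\Ad(x)$, $x\in E$, are block triangular for the associated orthogonal decomposition. Let $q(x)$ be the block diagonal part of $\Ad(x)$. Then $q$ is a representation of $E$, whose restriction to $\widetilde{G}\rtimes\Z$ descends to $\hG$.

\begin{lemma}\label{lemalpha}
There is $\alpha\in W$ such that $q(\alpha)$ is central in $q(E)$ and $\{q(\alpha)^k:k\in\Z\}$ is bounded.
\end{lemma}

\noindent\textit{Proof:} Since $q$ is completely reducible, $dq(\fe)$ is the sum of its center and the semisimple algebra $\mathfrak{s}=dq([\fe,\fe])$. Conjugation by $q$ defines a homomorphism $\pi$ from $\hG$ to the adjoint group of $\mathfrak{s}$. Let $\hG_1$ be the closed subgroup on which every block of $q$ has determinant $\pm1$. It contains $t$ and $\exp[\fe,\fe]$, so $\pi(W\cap\hG_1)$ is an open semigroup containing $\pi(t)$. By Lemma \ref{lemSM}, there is $\alpha\in W\cap\hG_1$ with $\pi(\alpha)=1$. Then $q(\alpha)$ is central. By Schur's lemma each of its blocks lies in a real division algebra. Having determinant $\pm1$, the block has bounded powers. \QEDA

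After passing once more to a $p$-step system, we may suppose that $\alpha$ has degree one. Note that $\|\Ad(\alpha)^{\pm k}\|=O(k^d)$, and that the same holds on $\fe$ for a lift of $\alpha$.

In the estimates below, $\nu$ denotes an exponent that may change from one occurrence to the next but \emph{depends only on $d$}. Constants in $O(\cdot)$ may depend on all the fixed data.

Let $r\geq1$. A Lipschitz path $\gamma$ in $G$ or $\widetilde{G}$ starting at $e$ is \emph{$r$-tame} if $\int|\gamma^{-1}\gamma'|\leq r$ and $\|q(\gamma)^{\pm1}\|\leq r$ along the path. Its endpoint is then also called $r$-tame. Along such a path,
\begin{equation}\label{adbound}
\|\Ad(\gamma)^{\pm1}\|=O(r^\nu).
\end{equation}
To see this, lift $\gamma$ to $\widetilde{G}$ and put $\Psi=\Ad(\gamma)q(\gamma)^{-1}$. Then $\Psi'=\Psi\,q(\gamma)Nq(\gamma)^{-1}$, where $N$ is the strictly block triangular part of $\ad(\gamma^{-1}\gamma')$. The coefficient has $L^1$ norm $O(r^3)$, and the series of iterated integrals for $\Psi^{\pm1}$ stops after $d$ terms. It follows from (\ref{adbound}) that $\gamma^{-1}$ is $O(r^\nu)$-tame.

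\begin{lemma}\label{return}
There is a constant $M$ such that $\alpha^kg\in W$ whenever $g\in G$ is $r$-tame and $k\geq Mr^\nu$. Moreover, for every compact set $K\subset\hG$,
\begin{equation}\label{unit}
K\alpha^kK\subset W\quad\hbox{for all large }k.
\end{equation}
\end{lemma}

\noindent\textit{Proof:} Put $\fg_i=\fe_i\cap\ker dq$ for $i<l$, and $\fg_l=\fg$. These are $\Ad(\hG)$-invariant ideals. The powers of $\Ad(\alpha)^{\pm1}$ are bounded on each $\fg_i/\fg_{i-1}$. For $i<l$ this quotient embeds in a block of $q$, and for $i=l$ the action is trivial because $q(\alpha)$ is central.

We prove the first assertion by induction on $i$, for paths $\gamma$ with $\gamma^{-1}\gamma'\in\fg_i$. As $\alpha\in W$, it is enough to find one exponent of size $O(r^\nu)$. The case $i=0$ is trivial.

Parametrize $\gamma$ on $[0,k]$ with speed at most $r/k$. On the interval $(k-j-1,k-j)$, where $0\leq j<k$, let $\zeta$ be the component of $\Ad(\alpha)^j(\gamma^{-1}\gamma')$ orthogonal to $\fg_{i-1}$. Define a path $\beta$ by $\beta(0)=e$ and $\beta^{-1}\beta'=\Ad(\alpha)^{-j}\zeta$ on these intervals. Since $|\zeta|=O(r/k)$,
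\begin{equation*}
\alpha^k\beta(k)=(\alpha v_{k-1})\cdots(\alpha v_0),
\end{equation*}
with every $v_j$ at distance $O(r/k)$ from $e$. So we can choose $k=O(r)$ with $\alpha^k\beta(k)\in W$.

The path $\delta=\gamma\beta^{-1}$ satisfies
\begin{equation*}
\delta^{-1}\delta'=\Ad(\beta)(\gamma^{-1}\gamma'-\beta^{-1}\beta')\in\fg_{i-1}.
\end{equation*}
Hence $q(\delta)=1$ and $q(\beta)=q(\gamma)$. Thus $\beta$ is $O(r^\nu)$-tame, and by (\ref{adbound}) so are $\delta$ and $\alpha^k\delta\alpha^{-k}$. The induction hypothesis gives $k'=O(r^\nu)$ such that
\begin{equation*}
\alpha^{k'+k}g=\big(\alpha^{k'}\cdot\alpha^k\delta(k)\alpha^{-k}\big)\big(\alpha^k\beta(k)\big)\in W.
\end{equation*}

Every element of $G$ is $r$-tame for some $r$, so the open sets $\alpha^{-k}W$ increase to $\hG$. The same argument for $W^{-1}$ and $\alpha^{-1}$ shows that the sets $W\alpha^{-k}$ do too. This gives (\ref{unit}). \QEDA

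\subsection{Control sequences with almost the same effect}

Let $Q$ be the closure of $q(S)$ in $\mathrm{GL}(\fe)$.

\begin{lemma}\label{lemQ}
$Q$ is a group.
\end{lemma}

\noindent\textit{Proof:} By (\ref{shadow}) and (\ref{unit}), for every $g\in\hG$ the semigroup $S$ meets $Cg\alpha^k$ for some $k$. By Lemma \ref{lemalpha}, the group $Q_1=\overline{q(\hG)}$ is therefore equal to $KQ$ for a compact set $K\subset Q_1$. Every nonempty closed set $X\subset Q_1$ with $XQ^{-1}\subset X$ meets $K$, so there is a minimal such set $X$. For $x\in X$ and $p\in Q$, minimality gives $xp^{-1}Q^{-1}=X\ni x$. Hence $p^{-1}\in Q$. \QEDA

Let $Q^\circ$ be the identity component of the Lie group $Q$, and put $\hGa_0=\hGa\cap q^{-1}(Q^\circ)$. This is an open normal subgroup of $\hGa$. As $q(S)$ meets every component of $Q$,
\begin{equation}\label{components}
\hGa=S\,\hGa_0.
\end{equation}
Let $\tS\subset\widetilde{G}\rtimes\Z$ be the preimage of $S$. Put $\tS_0=\tS\cap q^{-1}(Q^\circ)$, and let $\Delta\subset E$ be the group generated by $\tS_0$.

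\begin{lemma}\label{lemDelta}
For every $\eta>0$, $\Delta$ is generated by $\tS_\eta=\{s\in\tS_0:\|q(s)-1\|<\eta\}$. The image of $\Delta$ in $\hG$ is dense in $\hGa_0$.
\end{lemma}

\noindent\textit{Proof:} Let $\Delta_\eta$ be the group generated by $\tS_\eta$. Given $p\in Q$, choose $r\in\tS$ with $q(r)$ close to $p^{-1}$. For all $s\in\tS$ with $q(s)$ near $p$ we have $sr\in\tS_\eta$, so that $\Delta_\eta s=\Delta_\eta r^{-1}$. Since $q(\tS)$ is dense in $Q$, this defines a locally constant function on $Q$. Thus the coset $\Delta_\eta s$ depends only on the component of $q(s)$. In particular $\Delta_\eta=\Delta$.

Given $s,s'\in\tS$, choose $s''\in\tS$ with $q(s''s')$ in the component of $q(s)$. Then $\Delta ss'^{-1}=\Delta s''$. So $\Delta\tS$ is the whole group generated by $\tS$, and its intersection with $q^{-1}(Q^\circ)$ is $\Delta$. This proves the density. \QEDA

The next proposition produces pairs of control sequences whose effects differ very little, compared with the time needed to recover from using them.

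\begin{proposition}\label{words}
Let $\fh\subset\fg$ be a subalgebra normalized by $\Delta$, and let $\widetilde{H}\subset E$ be the corresponding connected subgroup. Suppose that no term of the lower central series of $\Delta$ lies in $\widetilde{H}$. Then there are $a_n,b_n\in S$ and $\xi_n\in\fg\setminus\fh$, with $b_n=a_n\exp\xi_n$, that have the following property. For each compact set $K\subset\hG$ there are integers $T_n\to\infty$ with
\begin{equation}\label{Tn}
\alpha^{T_n}(a_nK)^{-1}\subset W\quad\hbox{and}\quad T_n^d\,|\xi_n|\to0.
\end{equation}
\end{proposition}

\noindent\textit{Proof:} We work in $E$ and project to $\hG$ at the end.

\textit{Step 1: a quotient without center.} For $x\in\Delta$ with $\|q(x)-1\|<1/2$, the eigenvalues of $\Ad(x)$ lie within $1/2$ of $1$. Let $\ell(x)$ be the principal logarithm of $\Ad(x)$, and let $\mathfrak{m}\subset\mathfrak{gl}(\fe)$ be the Lie algebra generated by these logarithms. By Lemma \ref{lemDelta}, $\Ad(\Delta)$ lies in the connected group with Lie algebra $\mathfrak{m}$. The operator $\ad\ell(x)$ is the principal logarithm of conjugation by $\Ad(x)$, hence a polynomial in that conjugation. It therefore preserves $\ad\fh$, and $\mathfrak{i}=\mathfrak{m}\cap\ad\fh$ is an ideal of $\mathfrak{m}$.

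If $\mathfrak{m}/\mathfrak{i}$ were nilpotent, a term of the lower central series of $\Delta$ would lie in $\widetilde{H}Z(E)$, and the next one in $\widetilde{H}$. So the quotient $\mathfrak{p}$ of $\mathfrak{m}/\mathfrak{i}$ by the last term of its upper central series is nonzero, and it has trivial center. Let $\theta:\Delta\to\mathrm{Aut}(\mathfrak{p})$ be the action by conjugation.

An automorphism of $\mathfrak{p}$ that commutes with $\theta(\Delta)$ commutes with the operators induced by the $\ad\ell(x)$. As $\mathfrak{p}$ has no center, it fixes the classes of the $\ell(x)$, and so it is the identity. Also $\theta$ is not trivial, since otherwise these classes would all be central.

\textit{Step 2: the words.} Fix $0<\eta<1/100$, to be chosen in terms of $d$. By Lemma \ref{lemDelta}, there is a finite set $\Omega\subset\tS_\eta$ such that $\theta(\Omega)$ and $\theta(\Delta)$ have the same commutant in $\mathrm{End}(\mathfrak{p})$. By Lemma \ref{lemQ} and compactness, there is a finite set $\Omega'\subset\tS_0$ such that every $p\in Q^\circ$ with $\|p-1\|\leq10\eta$ satisfies $\|q(r)p-1\|<\eta$ for some $r\in\Omega'$. We use the inequality
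\begin{equation}\label{comm}
\|X^{-1}Y^{-1}XY-1\|\leq8\,\|X-1\|\,\|Y-1\|\quad\hbox{if }\ \|X-1\|,\|Y-1\|\leq1/2,
\end{equation}
which holds for any operator norm.

We construct $a_n,b_n\in\tS_0$ such that, with $g_n=a_n^{-1}b_n$,
\begin{equation*}
\|q(a_n)-1\|\leq10\eta,\qquad\|q(g_n)-1\|\leq\eta,\qquad\theta(g_n)\neq1.
\end{equation*}
Start with $a_0=\omega$ and $b_0=\omega^2$, where $\omega\in\Omega$ and $\theta(\omega)\neq1$. Given $a_n,b_n$, choose $r\in\Omega'$ with $\|q(ra_n)-1\|<\eta$. By Step 1, $\theta(g_n)$ does not commute with all of $\theta(\Omega)$. So for some $s_n\in\{r\}\cup\Omega r$ it does not commute with $\theta(x_n)$, where $x_n=s_na_n$. Put
\begin{equation*}
a_{n+1}=(s_na_n)(s_nb_n),\qquad b_{n+1}=(s_nb_n)(s_na_n).
\end{equation*}
Then $a_{n+1}=x_n^2g_n$ and $g_{n+1}=g_n^{-1}x_n^{-1}g_nx_n$. Since $\|q(x_n)-1\|\leq3\eta$, the three conditions persist.

\textit{Step 3: the recovery time.} The elements $a_n,b_n$ are words with at most $2^{n+2}-2$ letters from the finite set $\Omega\cup\Omega'\cup\Omega\Omega'$. The matrices $q(s_n)^{\pm1}$, $q(s_na_n)^{\pm1}$ and $q(s_nb_n)^{\pm1}$ have norm at most $\sqrt2$. By induction, $\|q(w)^{\pm1}\|=O(2^n)$ for every prefix $w$ of $a_n$ or $b_n$.

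Fix a lift of $\alpha$, and write each letter as $v\alpha^j$ with $v\in\widetilde{G}$. Join $e$ to each such $v$ by a fixed path. Now move all powers of $\alpha$ in $a_n$ to the right and concatenate the conjugated paths. This gives $a_n=a_n'\alpha^{J}$, where $J=O(2^n)$ and $a_n'$ is $O(2^{\nu n})$-tame. Here the bound on the length comes from $\|\Ad(\alpha)^j\|=O(j^d)$, and the bound on $q$ comes from the prefixes and Lemma \ref{lemalpha}. By (\ref{adbound}),
\begin{equation}\label{xn}
\|\Ad(x_n)^{\pm1}\|=O(2^{\nu n}).
\end{equation}
Appending one letter $y$ from a compact set $K\subset\hG$, we get in the same way $a_ny=g\alpha^J$ in $\hG$, where $|J|=O(2^n)$ and $g^{\pm1}$ is $O(2^{\nu n})$-tame, uniformly in $y$. Since $\alpha^k(a_ny)^{-1}=\alpha^{k-J}g^{-1}$, Lemma \ref{return} gives the first part of (\ref{Tn}) with $2^n\leq T_n=O(2^{\nu n})$.

\textit{Step 4: the difference.} Fix $n$, and multiply the norm on the $i$-th block of $\fe$ by $\lambda^i$, where $\lambda\geq1$. This leaves the diagonal blocks of a triangular operator unchanged and divides the other blocks by at least $\lambda$. By (\ref{xn}), we can choose $\lambda=O(2^{\nu n})$ so that $\Ad(g_0)$ and $\Ad(x_0),\dots,\Ad(x_n)$ are within $4\eta$ of $1$ in the new norm. By (\ref{comm}), $\Ad(g_n)$ is within $(32\eta)^n$ of $1$ in that norm. In the original norm,
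\begin{equation*}
\|\Ad(g_n)-1\|=O\big(2^{\nu n}(32\eta)^n\big).
\end{equation*}
This tends to $0$ if $\eta$ is small in terms of $d$.

For $n\geq1$ we have $g_n\in[E,E]$. The group $\Ad([E,E])$ is closed, because the derived algebra of a linear Lie algebra is algebraic \cite[Corollary 7.9]{Bor}. So for large $n$ we can write $g_n=z_n\exp X_n$, with $z_n\in Z(E)$, $X_n\in\fg$ and $|X_n|=O(\|\Ad(g_n)-1\|)$. The next commutator removes $z_n$:
\begin{equation*}
g_{n+1}=\exp(-X_n)\exp(\Ad(x_n)^{-1}X_n).
\end{equation*}
For $\eta$ small it follows that $g_n=\exp\xi_n$ for large $n$, where $\xi_n\in\fg$ and $|\xi_n|=O(2^{\nu n}(32\eta)^n)$. All the exponents depend only on $d$, so $\eta$ can be chosen at the outset to give $T_n^d|\xi_n|\to0$ for every $K$.

Finally, $\ad\xi_n=\ell(g_n)\in\mathfrak{m}$ for large $n$. If $\xi_n$ were in $\fh$, then $\ell(g_n)\in\mathfrak{i}$ and $\theta(g_n)=1$, which is false. Discarding finitely many indices ends the proof. \QEDA

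\subsection{Semigroups and controllability}

Call a set $Y\subset\hGa$ \emph{admissible} if it is closed, $SY\subset Y$, and $Y$ meets $Cg$ for every $g\in\hG$. Say that a sequence $p_j\in\hG$ \emph{recedes} if, for each $g\in\hG$, we have $gp_j^{-1}\in W$ for all large $j$. In that case, by (\ref{shadow}),
\begin{equation}\label{recede}
Sp_j\cap Cg\neq\emptyset\quad\hbox{for each }g\in\hG\hbox{ and all large }j.
\end{equation}
By (\ref{unit}), a sequence $p_k\in K\alpha^{-k}$ with $K$ compact recedes.

\begin{proposition}\label{core}
Every admissible set is equal to $\hGa$.
\end{proposition}

\noindent\textit{Proof:} Suppose that an admissible set exists.

\textit{Step 1: minimal sets.} By Zorn's lemma and the compactness of $C$, every admissible set contains a minimal one. Right translations by $\hGa$ permute the minimal admissible sets. For such a set $Y$, let $H_Y=\{g\in\hGa:Yg=Y\}$. The intersection $H$ of all the closed groups $H_Y$ is a normal subgroup of $\hGa$. We claim that, for $Y$ minimal,
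\begin{equation}\label{stab}
p_j\hbox{ recedes},\quad p_j\in Y,\quad p_jg_j\in Y,\quad g_j\to g\qquad\Longrightarrow\qquad g\in H_Y.
\end{equation}
Indeed, given $h\in\hG$, (\ref{recede}) provides $s_j\in S$ with $s_jp_j\in Ch$. A limit point $y\in Ch$ of this sequence satisfies $y\in Y$ and $yg\in Y$. Thus $Y\cap Yg^{-1}$ is admissible. Since $Y$ and $Yg^{-1}$ are minimal, they coincide.

\textit{Step 2: the image of $\Delta$ in $\hGa/H$ is nilpotent.} Suppose not. Let $\mathfrak{k}$ and $\fh$ be the Lie algebras of $\hGa$ and $H$, and take $a_n,b_n,\xi_n$ from Proposition \ref{words}. As $\exp\xi_n\in\hGa$ and $\xi_n\to0$, we may assume that $\xi_n\in\mathfrak{k}$. Its class $\bar\xi_n$ in $\mathfrak{v}=\mathfrak{k}/\fh$ is nonzero.

Let $\rho$ be the adjoint representation of $\hGa$ on $\mathfrak{v}$, and let $\mathcal{A}$ be the linear span of $\rho(\hGa)$. The span of $\rho(S^{-1})$ is a finite-dimensional algebra, so it contains the inverses of its invertible elements and equals $\mathcal{A}$. Choose $\sigma_1,\dots,\sigma_N\in S$ such that the $\rho(\sigma_i)^{-1}$ span $\mathcal{A}$. Let $T_n$ be given by (\ref{Tn}) for $K=\bigcup_i\sigma_iC$.

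Choose $\tau_k\in\hGa\cap C\alpha^{-k}$, and define linear maps
\begin{equation*}
\Lambda_{n,k}:\mathcal{A}\to\mathfrak{v},\qquad\Lambda_{n,k}(M)=\rho(\tau_k)^{-1}M\bar\xi_n.
\end{equation*}
They have three properties.
\begin{itemize}
\item[(i)] $\|\Lambda_{n,k}\|=O(k^d|\xi_n|)$. In particular $\Lambda_{n,2T_n}\to0$.
\item[(ii)] $\|\Lambda_{n,k+1}\|\leq\kappa\|\Lambda_{n,k}\|$ for a constant $\kappa\geq1$. Indeed $\Lambda_{n,k+1}(M)=\Lambda_{n,k}(\rho(\tau_k\tau_{k+1}^{-1})M)$, and $\tau_k\tau_{k+1}^{-1}\in C\alpha C^{-1}$.
\item[(iii)] $\inf_k\|\Lambda_{n,k}\|>0$ for each $n$. To see this, filter $\mathfrak{v}$ by the images of the $\mathfrak{k}\cap\fe_i$. The successive quotients are subquotients of blocks of $q$, so the $\tau_k$ act boundedly on them. The vector $\bar\xi_n$ has a nonzero class in one of these quotients.
\end{itemize}

For every $\varepsilon>0$ there are sequences $n_j,k_j$ with
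\begin{equation*}
k_j-T_{n_j}\to\infty,\qquad\Lambda_{n_j,k_j}\to\Lambda^\varepsilon,\qquad0<\|\Lambda^\varepsilon\|\leq\kappa\varepsilon.
\end{equation*}
If for some $n$ we have $\|\Lambda_{n,k}\|\leq\varepsilon$ for all $k\geq2T_n$, keep this $n$ fixed and use (iii). Otherwise take, for each large $n$, the first $k\geq2T_n$ with $\|\Lambda_{n,k}\|>\varepsilon$, and use (i) and (ii). In both cases pass to a convergent subsequence. No minimal set is involved in these choices.

Now let $Y$ be minimal and choose $y_j=c_j\alpha^{-k_j}\in Y$ with $c_j\in C$. Then $y_j=h_j\tau_{k_j}$ with $h_j\in\hGa\cap CC^{-1}$, and along a subsequence $h_j\to h$. For each $i$, the set $Y$ contains the points
\begin{equation*}
p_j=a_{n_j}\sigma_iy_j\quad\hbox{and}\quad b_{n_j}\sigma_iy_j=p_j\exp\big(\Ad(\sigma_iy_j)^{-1}\xi_{n_j}\big).
\end{equation*}
The sequence $p_j$ recedes, because by (\ref{unit}) and (\ref{Tn})
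\begin{equation*}
gp_j^{-1}=\big(g\alpha^{k_j-T_{n_j}}\big)\big(\alpha^{T_{n_j}}(a_{n_j}\sigma_ic_j)^{-1}\big)\in W
\end{equation*}
for large $j$. In $\hGa/H$ the exponential factor converges to $\exp\Lambda^\varepsilon(\rho(\sigma_ih)^{-1})$. As $YH=Y$, we may replace this factor by representatives that converge in $\hGa$. Then (\ref{stab}) gives
\begin{equation*}
\exp\Lambda^\varepsilon(\rho(\sigma_ih)^{-1})\in H_Y/H,\qquad i=1,\dots,N.
\end{equation*}

The vectors under the exponential have norm $O(\varepsilon)$ and span $\Lambda^\varepsilon(\mathcal{A})$. Since $H_Y/H$ is closed, its Lie algebra contains $\Lambda^\varepsilon(\mathcal{A})$ once $\varepsilon$ is small enough, depending on $Y$. Choose unit vectors $v_\varepsilon\in\Lambda^\varepsilon(\mathcal{A})$ and a limit point $v$ as $\varepsilon\to0$. Then $v$ belongs to the Lie algebra of $H_Y/H$ for every minimal $Y$. This is impossible, because these groups have trivial intersection.

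\textit{Step 3: the image of $\Delta$ is trivial.} Call this nilpotent image $\Delta'$, and let $P$ be the image of the semigroup $\tS_0$. Starting from $x,y\in P$, the iteration $(x,y)\mapsto(xy,yx)$ pushes $x^{-1}y$ down the lower central series. It therefore leads to two equal products that end in different letters. So $Px\cap Py\neq\emptyset$ for all $x,y\in P$, which gives $\Delta'=P^{-1}P$.

Suppose that $\Delta'\neq1$. Its center then contains a nontrivial element $a^{-1}bH$ with $a,b\in S$. By Lemma \ref{lemDelta}, $a^{-1}b$ commutes with $\hGa_0$ modulo $H$.

Let $Y$ be minimal. The images under $q$ of the sets $Y\cap C\alpha^{-k}$ lie in one compact subset of $Q$, hence in finitely many components. Multiplying by one of finitely many elements of $S$, we obtain points $y_k\in Y\cap\hGa_0\cap K\alpha^{-k}$, with $K$ compact. The sequence $ay_k\in Y$ recedes, and
\begin{equation*}
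ay_k(a^{-1}b)\in by_kH\subset Y.
\end{equation*}
By (\ref{stab}), $a^{-1}b\in H_Y$. As $Y$ is arbitrary, $a^{-1}b\in H$, a contradiction.

Thus $\Delta'=1$ and $\hGa_0\subset H$. If $Y$ is minimal and $y\in Y$, then (\ref{components}) gives $Y\supset Sy\hGa_0=S\hGa_0y=\hGa$. \QEDA

\noindent\textit{Proof of Theorem \ref{main}:} It is enough to prove item 2 for a $p$-step system, since one can begin with fewer than $p$ steps of the control $0$ and enlarge $K$ accordingly. Suppose that it fails. Then there are $k_j\to\infty$ and $x_j,y_j\in K$ with $y_j\in\Gamma f_0^{k_j}(x_j)$ and $\cR_{k_j}(x_j)\cap Vy_j=\emptyset$.

The points $p_j=x_jt^{-k_j}y_j^{-1}$ belong to $\hGa$, and $Sp_j\cap V=\emptyset$. They recede, by Proposition \ref{propt}. By (\ref{recede}), the closure of $\bigcup_jSp_j$ is admissible. It does not contain $e$, contrary to Proposition \ref{core}.

Item 2 with $x=e$ gives $\overline{\cR}=\Gamma$. By Proposition \ref{propt} and (\ref{shadow}), $\cR$ meets $Cg$ for every $g\in G$. Hence $G=C^{-1}\Gamma$. The last assertion follows from item 2 and (\ref{coset}). \QEDA

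\noindent\textit{Proof of Theorem \ref{general}:} A coarsely controllable system has a trap. Let $\cR(x)$ refer to the original system, and $S,t,\hG$ to the $p$-step system used above. The set $Y_x=\overline{\cR(x)}\langle t\rangle$ is closed, and $SY_x\subset Y_x$. By coarse controllability it meets every $K\alpha^{-k}$, so it contains a receding sequence. By (\ref{recede}), $Y_x$ is admissible as soon as it lies in $\hGa$. This is the case for $x=e$, and for all $x$ if $\Gamma=G$. In these cases Proposition \ref{core} gives $\overline{\cR(x)}=\Gamma$. The necessity of the two conditions is clear. \QEDA

\begin{remark}
In \cite{CCS}, openness is used in the form $e\in\inte\cR_k$ for some $k$. Then $\Gamma=G$, and small compact neighborhoods of $e$ are traps. Moreover, the set $f_0^{-k}(\cR_k^{-1}y)$ of states that can be steered to $y$ in $k$ steps has nonempty interior. So in that situation Theorem \ref{main} gives back exact controllability, for every automorphism with spectrum on the unit circle.
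\end{remark}

\section{Quantizers and examples}

We now start from a system with a continuum of control values and keep only some of them. For fine or small quantizers a trap exists automatically, and the only remaining obstruction is abelian.

\begin{theorem}\label{quant}
Let $G$ have finite semisimple center. Consider a linear system whose control range $U$ is a compact neighborhood of $0\in\R^m$, with $u\mapsto f_u(e)$ continuous and all eigenvalues of $A$ of modulus one. Restrict the controls to a subset $F\ni0$ in one of the following situations.
\begin{itemize}
\item[(a)] The system with range $U$ has $e\in\inte\cR_k$ for some $k$, and $F$ is $\varepsilon$-dense in $U$.
\item[(b)] The map $u\mapsto f_u(e)$ has a derivative $B$ at $0$, the pair $(A,B)$ satisfies Kalman's rank condition, and $F=\varepsilon F_0$. Here $F_0$ is a fixed finite set that contains $0$ and has $0$ in the interior of its convex hull.
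\end{itemize}
Then, for all small $\varepsilon>0$, the restricted system has a trap, $\overline{\cR}=\Gamma$, and $G/\Gamma$ is a compact nilmanifold. The restricted system is approximately controllable if and only if no nontrivial continuous homomorphism $G\to\R/\Z$ vanishes on all $f_0^j(f_u(e))$, $j\in\Z$, $u\in F$. This always holds when $[G,G]$ is dense in $G$.

In case (a), whether or not $[G,G]$ is dense, some finite $F\subset U$ gives approximate controllability.
\end{theorem}

\noindent\textit{Proof:} We first find a trap. In case (a), let $C_0$ be a compact neighborhood of $e$ with $f_0^k(C_0)^{-1}\subset\cR_k$. Controls in $U$ steer all its points to $e$ in $k$ steps. By uniform continuity, controls in $F$ steer them into $\inte C_0$ if $\varepsilon$ is small.

In case (b), let $n=\dim G$, let $P$ be the convex hull of $F_0$, and put $Z_k=-\sum_{j=1}^kA^{-j}BP$. For $k\geq n$ this is a compact convex neighborhood of $0$. Let $h_k$ be its support function. By Kalman's condition, for $\phi\in\fg^*$,
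\begin{equation*}
h_k(\phi)\geq c\sum_{j=1}^k|\phi A^{-j}B|\geq c'\sum_{j=n}^k|\phi A^{-j}|,
\end{equation*}
where $c,c'>0$ do not depend on $k$ or $\phi$.

Up to bounded factors, $|\phi A^j|$ is the norm of $\phi A_{\rm un}^j$, where $A_{\rm un}$ is the unipotent part of $A$. This vector is a polynomial in $j$ of degree less than $n$. Rescaling $j$ by $k$ and using the equivalence of norms on such polynomials, we get $\max_{|j|\leq k}|\phi A^j|=O(h_k(\phi)/k)$ for large $k$. So we can fix $k$ with
\begin{equation*}
-A^jBP\subset\tfrac{1}{2n}Z_k\qquad(0\leq j<k).
\end{equation*}

If $X\in Z_k$, then $A^kX+\sum_{j<k}A^jBv_j=0$ for some $v_j\in P$. By the Shapley--Folkman lemma \cite{St}, we can take $v_j\in F_0$ for all but at most $n$ indices. Replace the exceptional $v_j$ by $0$. The resulting controls steer $X$ into $\frac12Z_k$ in the linear system $X\mapsto AX+Bv$. In the coordinates $x=\exp(\varepsilon X)$, the maps $f_{\varepsilon v}$ converge to $X\mapsto AX+Bv$, uniformly on compact sets. Hence $\exp(\varepsilon Z_k)$ is a trap for small $\varepsilon$.

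Theorem \ref{main} now gives $\overline{\cR}=\Gamma$ and the compactness of $G/\Gamma$. To describe $\Gamma$ we use Zassenhaus's argument, as in \cite{BG}. Fix a small ball about $0$ in $\fg$, such that $\|\ad X\|<1$ on it and commutation with $\exp X$ at least halves the logarithm of any element of its exponential. In both cases, for small $\varepsilon$, $\Gamma$ contains $\exp X_1,\dots,\exp X_n$ for a basis $X_1,\dots,X_n$ of $\fg$ lying in this ball.

The Lie algebra of $\Gamma$ is invariant under the $e^{\ad X_i}$, hence under the $\ad X_i$. So the identity component $\Gamma^\circ$ is normal in $G$. Iterated commutators of the $\exp X_i$ tend uniformly to $e$, and eventually lie in $\Gamma^\circ$. Thus these elements generate a nilpotent subgroup of $G/\Gamma^\circ$. If $G/\Gamma^\circ$ were not nilpotent, its Lie algebra would have a nonzero quotient without center. As in Step 1 of Proposition \ref{words}, the $e^{\ad X_i}$ would generate on that quotient a nontrivial group with trivial center, a contradiction.

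So $\Gamma/\Gamma^\circ$ is a cocompact lattice in a connected nilpotent group. A lattice in a simply connected nilpotent group projects to a lattice in the abelianization \cite[Chapter II]{Rag}. Applying this to the universal cover, we see that if $\Gamma\neq G$, then a nontrivial homomorphism $G\to\R/\Z$ vanishes on $\Gamma$. The converse is clear, and the criterion follows from Theorem \ref{main}.

For the last assertion, take a finite $\varepsilon$-dense set containing $0$. Add to it the finitely many values needed to reach $\exp X_i$ and $\exp(\sqrt2X_i)$, where the $X_i$ form a small basis of $\fg$. No nontrivial homomorphism $G\to\R/\Z$ vanishes on all these points. \QEDA

\begin{example}\label{sl2}
Take the system on $\mathrm{SL}_2(\R)$ studied in \cite{CCS}:
\begin{equation*}
f_u(g)=(I+uN)\,hgh^{-1},\qquad
h=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
N=\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.
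\end{equation*}
The matrices
\begin{equation*}
h^jNh^{-j}=\begin{bmatrix}j+1&-(j+1)^2\\1&-(j+1)\end{bmatrix},\qquad j=0,1,2,
\end{equation*}
form a basis of $\mathfrak{sl}_2(\R)$. By Theorem \ref{quant}(b), the system with $F=\{0,\pm\varepsilon\}$ is approximately controllable for every small $\varepsilon>0$, with no arithmetic exceptions. Some smallness is needed, since $\varepsilon=1$ gives $\cR\subset\mathrm{SL}_2(\Z)$.

By contrast, the double integrator $(x,y)\mapsto(x+y,y+u)$ with the same three values has $\cR=\varepsilon\Z^2$. With $F=\{-\sqrt2\,\varepsilon,0,\varepsilon\}$ it is approximately controllable.
\end{example}

\begin{example}
Each hypothesis of Theorem \ref{main} is needed. In the three cases below $\Gamma=G$, but $\cR$ is not dense.

\textit{The trap.} Take $G=\R$, $f_u(x)=x+u$ and $F=\{0,1,\sqrt2\}$.

\textit{The spectrum.} Take $G=\R$, $f_u(x)=\lambda x+u$ and $F=\{0,\pm1\}$, where $\lambda=(1+\sqrt5)/2$. The interval $[-1,1]$ is a trap. A nonzero $x\in\cR$ is an algebraic integer whose conjugate in $\mathbb{Q}(\sqrt5)$ has modulus at most $\sum_{j\geq0}\lambda^{-j}<3$. Hence $|x|>1/3$. This is the classical Pisot obstruction (see \cite{CP}).

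\textit{The center.} Lift Example \ref{sl2}, with small $\varepsilon$, to the universal cover of $\mathrm{SL}_2(\R)$. The local arguments in the proof of Theorem \ref{quant} still give a trap and $\Gamma=G$. The group acts by increasing maps on the universal cover $\R$ of the projective line. Choose the lift of $h$ that has fixed points, and an orientation such that $hz>z$ for some $z$. For small $\varepsilon$ we have $f_u(e)hz>z$ for all $u\in F$. If $z_0>z$ is fixed by $h$, then every $g\in\cR_k$ satisfies $gz_0=gh^kz_0>z$.
\end{example}

\end{document}
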